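\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{cor}[pro]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[The least Lindeberg index of a martingale array]{The least Lindeberg index of a real martingale array with a given limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a universal factor, the least Lindeberg index of a real martingale difference array whose conditional variances sum to one and whose row sums converge weakly to a given law $\mu$. The answer is a one-sided Zolotarev-type distance from $\mu$ to the standard normal law $\gamma$, and its order can be read off from a signed maximal function. For the laws $(1-\delta)\gamma+\delta\mu$ the factor tends to $1$ as $\delta\downarrow0$. No norm of $\mu-\gamma$ has the correct order. We also show that the quantitative Lindeberg CLT for Fourier transforms of Berckmoes, Lowen and Van Casteren does not extend to martingale arrays, and we find the best linear bound at each fixed frequency.
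\end{abstract}

\maketitle

\section{Introduction and preliminaries}

We begin with the meaning of the words ``least Lindeberg index''. A quantitative Lindeberg CLT assigns to an array a number which measures its failure to satisfy Lindeberg's condition, and concludes that the limit laws of the array are nearly normal if that number is small. Such a theorem can be read backwards: an array can only produce a prescribed non-normal law if its index exceeds a certain threshold. We ask what the true threshold is. Knowing it for every law amounts to knowing everything that the index can say about the limit.

For martingales the threshold can be unexpectedly low. Fix a small $h>0$. Add small independent normal variables until the variance reaches $1-h^2/4$, and spend the remaining variance on rounding the sum, without bias, to a neighbouring point of $h\mathbb{Z}$. Only the rounding violates Lindeberg's condition, so the index is at most $h^2/4$. Yet the limit is a lattice law, whose Fourier transform keeps returning to $1$. By Theorem \ref{thm:BLV} below, an infinitesimal array with independent entries needs an index of at least $1/2$ to produce the same law.

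\vspace{10pt}

We now fix the terminology. Let $\Xi$ be a standard normal random $N$-vector. An {\em $N$-dimensional martingale standard triangular array} ($N$-MSTA) consists of square integrable random $N$-vectors $\Xi_{n,k}$, $1\le k\le n$, and $\sigma$-fields $\cF_{n,0}\subset\dots\subset\cF_{n,n}$ such that, almost surely,
\begin{enumerate}
\item $\forall n,k : \Xi_{n,k}$ is $\cF_{n,k}$-measurable,
\item $\forall n,k : \E[\Xi_{n,k}\mid\cF_{n,k-1}]=0$,
\item $\forall n : \sum_{k=1}^n \operatorname{cov}(\Xi_{n,k}\mid\cF_{n,k-1})=I_{N\times N}$.
\end{enumerate}
Its row sums are $\Sigma_n=\sum_k\Xi_{n,k}$. For $N=1$ we write $\xi,\xi_{n,k},S_n$ instead of $\Xi,\Xi_{n,k},\Sigma_n$. The array is {\em infinitesimal} if $\max_k\PP[|\Xi_{n,k}|>\epsilon]\to0$ for all $\epsilon>0$. We call it {\em uniform} if each term in (3) equals $n^{-1}I_{N\times N}$. Uniform arrays are infinitesimal.

Berckmoes, Lowen and Van Casteren (\cite{BLV13}, \cite{BLV16}) introduced the {\em Lindeberg index}
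\[
\Lin(\{\Xi_{n,k}\})=\sup_{\epsilon>0}\limsup_{n\to\infty}\sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\right]
\]
and, in terms of the Fourier transform $\phi_{\mathrm H}(t)=\E[\exp(-i\langle t,\mathrm H\rangle)]$, the index of convergence
\[
\lambda(\Sigma_n\to\Xi)=\sup_{t\in\R^N}\limsup_{n\to\infty}\left|\phi_\Xi(t)-\phi_{\Sigma_n}(t)\right|.
\]
They linked these numbers as follows.

\begin{thm}[\cite{BLV16}]\label{thm:BLV}
If an infinitesimal $N$-MSTA has independent entries in each row, then $\lambda(\Sigma_n\to\Xi)\le2\Lin(\{\Xi_{n,k}\})$.
\end{thm}

For independent real entries, bounds of the same shape are known for the Kolmogorov distance (\cite{BLV13}) and, under Feller's condition, for the Wasserstein and Prokhorov distances (Berckmoes and Molenberghs \cite{BM}).

Without independence, the basic result is the martingale CLT.

\begin{thm}[Brown \cite{Br}]
If a $1$-MSTA has Lindeberg index $0$, then $S_n$ converges weakly to $\xi$.
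\end{thm}

This theorem has many quantitative forms. Heyde and Brown \cite{HB} and Haeusler \cite{Ha} bounded the Kolmogorov distance between $S_n$ and $\xi$ by $C_p(\sum_k\E|\xi_{n,k}|^p)^{1/(p+1)}$, $p>2$. The optimality of such rates is studied in \cite{Bo}, \cite{Ha} and \cite{Mo}. Bounds in Zolotarev and Wasserstein distances were obtained by Dedecker, Merlev\`ede and Rio \cite{DMR}, Guo \cite{Gu}, and Fang, Koike and Su \cite{FKS}. These results estimate a chosen distance in terms of the array, and their sharpness, where known, is shown by particular examples. We have not found in the literature a converse which applies to every limit law.

Our main result, Theorem \ref{thm:main}, is such a converse for $N=1$. Theorem \ref{thm:exact} makes it exact to first order at the normal law. Since the Lindeberg index is a second moment, one might expect the answer to be Zolotarev's distance $\zeta_2$. Corollary \ref{cor:zeta} shows that this is false, and that two opposite perturbations of the normal law can require indices of different orders. Theorem \ref{thm:Fourier} describes what remains of Theorem \ref{thm:BLV} for martingales, in every dimension. The key step is Proposition \ref{pro:order}, which reduces the construction of an array with a prescribed limit to a two-parameter family of inequalities for a stopped Brownian motion.

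\section{Formulation of the main results}

From now on $\gamma$ is the law of $\xi$ and $g$ is its density. The letters $c$ and $C$ denote positive universal constants which may change from line to line, and $\asymp$ means equality up to such constants.

Let $\cP$ be the set of laws on $\R$ with mean $0$ and variance at most $1$. Every weak limit of the row sums of a $1$-MSTA lies in $\cP$. The {\em least Lindeberg index} of $\mu\in\cP$ is
\[
\ell(\mu)=\inf\left\{\Lin(\{\xi_{n,k}\}) : \{\xi_{n,k}\}\text{ is a $1$-MSTA and }S_n\stackrel{w}{\to}\mu\right\}.
\]
Such arrays exist by Proposition \ref{pro:real}, so $0\le\ell\le1$. The function $\ell$ is convex, because we may choose between two arrays by an $\cF_{n,0}$-measurable coin toss.

We compare $\ell(\mu)$ with two numbers which make no reference to arrays. For $f\in C^2(\R)$ put
\begin{align*}
Qf(x,d)&=\frac{f(x+d)-f(x)-df'(x)-\frac12d^2f''(x)}{d^2}\\
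&=\int_0^1(1-u)\left[f''(x+ud)-f''(x)\right]du,
\end{align*}
with $Qf(x,0)=0$, and let $q(f)=\sup_{x,d}Qf(x,d)$. The absence of an absolute value is essential. Let $\cB$ be the set of $f\in C^2(\R)$ for which $f''$ has compact support and $q(f)\le1$. The first number is
\[
Z(\mu)=\sup_{f\in\cB}\int f\,d(\mu-\gamma).
\]

For the second, put
\[
w(x)=\int(y-x)_+\,(\mu-\gamma)(dy)=\int(x-y)_+\,(\mu-\gamma)(dy).
\]
This function is continuous and integrable, $|w|\le1$, $w''=\mu-\gamma$, and $2\int w=\var(\mu)-1\le0$. Whenever $F''$ is a signed measure with compact support,
\begin{equation}\label{eq:parts}
\int F\,d(\mu-\gamma)=\int w(x)\,F''(dx).
\end{equation}
Zolotarev's distance of order two from $\mu$ to $\gamma$ is $\zeta_2(\mu)=\int|w|$. To an interval $I=[a,b]$ we attach the probability density
\[
e_I(z)=6(b-a)^{-3}\left((z-a)(b-z)\right)_+,
\]
which has maximum $3/(2|I|)$ and Lipschitz constant $6/|I|^2$. Define
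\[
w^*(x)=\sup_{I\ni x}\int e_Iw,\qquad H(\mu)=\int(w^*-w)=\int w^*+\frac{1-\var(\mu)}2.
\]
Here too there is no absolute value. Very short and very long intervals show that $w^*\ge\max(w,0)$.

\begin{pro}\label{pro:HZ}
For $\mu\in\cP$ we have $\zeta_2(\mu)\le Z(\mu)$ and $H(\mu)\le9Z(\mu)$.
\end{pro}

\begin{proof}
If $|f''|\le1$, then $q(f)\le1$. Hence (\ref{eq:parts}) gives the first inequality, and it remains to prove $\int w^*\le8Z(\mu)$.

In the definition of $w^*$ it suffices to use intervals with rational endpoints. By monotone convergence, $\int w^*$ is therefore the supremum of finite sums $\sum_j|E_j|\int e_{I_j}w$ with disjoint Borel sets $E_j\subset I_j$. So we need only show that $q(f)\le8$ when $f''=\sum_j|E_j|e_{I_j}$.

Fix $x$ and $d\ne0$, and let $J$ be the segment from $x$ to $x+d$. Only the $I_j$ which meet $J$ contribute to $Qf(x,d)$. If $|I_j|\le|d|$, the contribution is at most $|E_j|/|d|$. These $E_j$ lie in one interval of length $3|d|$, so they contribute at most $3$ in total. If $|I_j|>|d|$, the Lipschitz bound shows that the contribution is at most $|E_j||d|/|I_j|^2$. These terms add up to at most
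\[
\int_\R\frac{|d|\,dz}{\max(|d|,\operatorname{dist}(z,J))^2}=5.\qedhere
\]
\end{proof}

The following two theorems are our main results. They are proved in Sections \ref{sec:main} and \ref{sec:exact}.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $\mu\in\cP$,
\[
Z(\mu)\le\ell(\mu)\le CH(\mu).
\]
Consequently $\ell(\mu)\asymp Z(\mu)\asymp H(\mu)$.
\end{thm}

\begin{thm}\label{thm:exact}
For all $\mu\in\cP$,
\[
\lim_{\delta\downarrow0}\frac{\ell((1-\delta)\gamma+\delta\mu)}{\delta}=Z(\mu).
\]
\end{thm}

Theorem \ref{thm:main} settles the relation between $\ell$ and $\zeta_2$.

\begin{cor}\label{cor:zeta}
For $\mu\in\cP\setminus\{\gamma\}$,
\begin{equation}\label{eq:zeta}
\zeta_2(\mu)\le\ell(\mu)\le C\zeta_2(\mu)\log\frac e{\zeta_2(\mu)}.
\end{equation}
Both orders are attained. Indeed, for all small $h>0$ there are laws $\mu_h^\pm$ with mean $0$ and variance $1$ such that $\mu_h^+-\gamma=-(\mu_h^--\gamma)$ and
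\[
\zeta_2(\mu_h^\pm)\asymp h^3,\qquad\ell(\mu_h^-)\asymp h^3,\qquad\ell(\mu_h^+)\asymp h^3\log(1/h).
\]
In particular, $\ell(\mu)$ is not comparable to any norm of $\mu-\gamma$.
\end{cor}

\begin{proof}
Put $\zeta=\zeta_2(\mu)$. We have $\zeta\le Z(\mu)\le\ell(\mu)\le1$, and for the upper bound it suffices to estimate $\int w^*$. The Hardy--Littlewood inequality gives $|\{w^*>u\}|\le C\zeta/u$. Since $w^*\le1$,
\[
\int_{|x|\le1/\zeta}w^*\le2\zeta+\int_{\zeta^2}^1\frac{C\zeta}u\,du\le C\zeta\log\frac e\zeta.
\]
For $x\ge0$ let $U(x)$ and $V(x)$ be the integrals of $(|y|-x)_+$ with respect to $\mu$ and $\gamma$. Both functions decrease, $-V(|z|)\le w(z)\le U(|z|)$, and $U(x)=V(x)+w(x)+w(-x)$. Let $x\ge1/\zeta$ and $I\ni x$. If $|I|\le x/2$, then $\int e_Iw\le U(x/2)$. Otherwise, because $\int w\le0$,
\[
\int e_Iw\le\int(e_I-e_I(0))w\le\frac{24}{x^2}\int_{-x}^x|zw(z)|\,dz+U(x)+\frac6x\int_x^\infty V.
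\]
The integral of each bound over $x\ge1/\zeta$ is at most $C\zeta$, by Fubini's theorem and the rapid decay of $V$. Negative $x$ are treated in the same way, and (\ref{eq:zeta}) follows.

Next fix a smooth probability density $\chi$ supported in $[-1,1]$, and put
\[
w_h(x)=\theta h^3\left(h^{-1}\chi(x/h)-\chi(x)\right).
\]
Choose the constant $\theta>0$ so that $|w_h''|\le g$ for all $0<h<1$. Let $\mu_h^\pm$ have density $g\pm w_h''$. Its function $w$ is $\pm w_h$, so its variance is $1$ and $\zeta_2(\mu_h^\pm)\asymp h^3$ for small $h$. For $h\le x\le1$, the interval $[-2x,2x]$ gives
\[
w_h^*(x)\ge\theta h^3\left(\frac1{4x}-\|\chi\|_\infty\right).
\]
Hence $H(\mu_h^+)\ge ch^3\log(1/h)$ for small $h$. On the other hand $(-w_h)^*\le\theta h^3\|\chi\|_\infty$ everywhere. For $|x|\ge2$, the relation $\int w_h=0$ and the Lipschitz bound for $e_I$ give $(-w_h)^*(x)\le Ch^3/x^2$. Hence $H(\mu_h^-)\le Ch^3$. Theorem \ref{thm:main} and (\ref{eq:zeta}) complete the proof.
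\end{proof}

Our last result concerns random vectors. It is proved in Section \ref{sec:exact}. The constant
\[
\varkappa=\sup_{u\ne0}u^{-2}\left|e^{iu}-1-iu+\tfrac12u^2\right|=0.53\ldots
\]
which appears in it is familiar from Fourier estimates for independent sums, see e.g.\ \cite{GMS}.

\begin{thm}\label{thm:Fourier}
Every $N$-MSTA satisfies, for all $t\in\R^N$,
\begin{equation}\label{eq:Fourier}
\limsup_{n\to\infty}\left|\phi_\Xi(t)-\phi_{\Sigma_n}(t)\right|\le\varkappa|t|^2\Lin(\{\Xi_{n,k}\}).
\end{equation}
For each $N$ and $t\ne0$ the factor $\varkappa|t|^2$ is the smallest possible, even for uniform arrays. Moreover, there are uniform $N$-MSTA's with arbitrarily small Lindeberg index and $\lambda(\Sigma_n\to\Xi)\ge1$.
\end{thm}

{\bf Remarks} (1) All arrays constructed below are uniform. Thus Theorems \ref{thm:main} and \ref{thm:exact} and Corollary \ref{cor:zeta} remain true if only uniform arrays are admitted in the definition of $\ell$.

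(2) The inequalities $Z\le\ell$ and (\ref{eq:Fourier}) come from Lindeberg's replacement method, in the form customary for martingales (\cite{Bo}, \cite{DMR}, \cite{Gu}). The substance of our results is the opposite direction. It says that this method, applied with a one-sided bound on the Taylor remainder, loses at most a constant factor for any limit law.

(3) The condition $q(f)\le1$ is a variant, for $f''$, of the bounded lower oscillation of Coifman and Rochberg \cite{CR}. The relation $Z\asymp H$ is thus a one-sided relative of the duality between $H^1$ and BMO (\cite{FS}).

(4) We have not tried to optimize the constant in Theorem \ref{thm:main}. The proof of Proposition \ref{pro:order} uses plane geometry, and we make no claim about the analogue of Theorem \ref{thm:main} for $N\ge2$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

In this section $(B_t)$ is a standard Brownian motion with respect to a filtration $(\cF_t)$, which may contain additional independent randomness, and $P_sf(x)=\E[f(x+\sqrt s\xi)]$.

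We first show that a step can always be cut into steps of equal conditional variance.

\begin{lem}\label{lem:split}
Let $\nu$ be a centred law with variance $v<\infty$ and let $k\ge1$. Then $\nu$ is the law of a sum of $k$ martingale differences, each with conditional variance $v/k$. The construction depends measurably on $\nu$.
\end{lem}

\begin{proof}
Consider any law $\nu$ with mean $m$ and variance $r$, and let $0\le r'<r$. The law $\nu_y=(1-\theta)\nu+\theta\delta_y$ has variance $(1-\theta)r+\theta(1-\theta)(y-m)^2$. This equals $r'$ for exactly one $\theta=\theta(y)\in[0,1]$, and $\theta(y)\ge1-r'/r$. Draw $y$ from the law proportional to $\theta(y)^{-1}\nu(dy)$. Since
\[
\int\nu_y\,\frac{\nu(dy)}{\theta(y)}=\nu\int\frac{1-\theta}\theta\,d\nu+\nu=\nu\int\frac{d\nu}\theta,
\]
we have $\E[\nu_y]=\nu$. Hence the mean of $\nu_y$ has expectation $m$ and variance $r-r'$. Repeat this $k$ times, lowering the variance by $v/k$ each time. The successive means form the required martingale, because the last law is a point mass.
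\end{proof}

\begin{pro}\label{pro:real}
Let $T\le1$ be a stopping time. Let $\nu$ be an $\cF_T$-measurable random law with mean $B_T$ and variance at most $1-T$. Then there is a uniform $1$-MSTA with limit law $\E[\nu]$ and Lindeberg index at most $\E[1-T]$.
\end{pro}

\begin{proof}
Put $T_n=\lceil nT\rceil/n$, $r=1-T$, $r_n=1-T_n$ and $v=\var(\nu)$. Using new randomness, draw $B_T+Y$ from $\nu$. Let $\eta_n$ be independent of everything else, equal to $\pm\sqrt n$ with probability $1/(2n)$ each and to $0$ otherwise. Put
\[
Y_n=\sqrt{r_n/r}\,Y+\sqrt{r_n(1-v/r)}\,\eta_n,
\]
with $Y_n=0$ if $r=0$. The conditional law $\nu_n$ of $Y_n$ given $\cF_{T_n}$ is centred and has variance $r_n$. Also, $B_{T_n}+Y_n\to B_T+Y$ in probability.

For $k\le nT_n$ let $\xi_{n,k}=B_{k/n}-B_{(k-1)/n}$. Note that $\{k\le nT_n\}\in\cF_{(k-1)/n}$. Obtain the other $nr_n$ entries by applying Lemma \ref{lem:split} to $\nu_n$, with independent auxiliary randomness. This gives a uniform $1$-MSTA, and $S_n$ has the law of $B_{T_n}+Y_n$. The Lindeberg sum at level $\epsilon$ is at most $\E[\xi^2;|\xi|>\epsilon\sqrt n]+\E[r_n]$, and $r_n\le1-T$.
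\end{proof}

The choice $T=0$ shows that every $\mu\in\cP$ is a limit law. The next proposition yields the lower bound in Theorem \ref{thm:main}.

\begin{pro}\label{pro:lower}
If $f''$ is bounded and uniformly continuous, then every $1$-MSTA satisfies
\[
\limsup_{n\to\infty}\E[f(S_n)-f(\xi)]\le q(f)\Lin(\{\xi_{n,k}\}).
\]
\end{pro}

\begin{proof}
Put $q=q(f)$, $\eta(u)=\sup_{x,|d|\le u}|Qf(x,d)|$ and $\bar\eta(u)=\E[\xi^2\eta(u|\xi|)]$. Both functions tend to $0$ as $u\downarrow0$. Let $h=P_sf$ for some $s\ge0$, so that $Qh$ is an average of translates of $Qf$. For a centred $Y$ with variance $v$, consider
\[
\Delta=\E[h(x+Y)]-P_vh(x)=\E[Y^2Qh(x,Y)]-v\E[\xi^2Qh(x,\sqrt v\xi)].
\]
We see that $\Delta\le qv+v\bar\eta(\sqrt v)$ and that
\begin{equation}\label{eq:step}
\Delta\le q\E[Y^2;|Y|>\epsilon]+v\eta(\epsilon)+v\bar\eta(\sqrt v).
\end{equation}

Suppose that $Y=Y_1+\dots+Y_k$ is a sum of martingale differences whose conditional variances $v_j$ add up to $v$. Then $r_j=v-v_1-\dots-v_j$ is known at time $j-1$. By telescoping, $\Delta$ is the expected sum of $k$ quantities of the same type, the $j$-th being formed with $P_{r_j}h$, the point $x+Y_1+\dots+Y_{j-1}$ and the conditional law of $Y_j$.

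We use this twice. First, with Lemma \ref{lem:split} it gives $\Delta\le qv+v\bar\eta(\sqrt{v/k})$ for all $k$. So $\Delta\le qv$ always holds. If $v>\epsilon$, then $v\le\E[Y^2;|Y|>\epsilon]+\epsilon v$. Using (\ref{eq:step}) when $v\le\epsilon$, we obtain in all cases
\[
\Delta\le q\E[Y^2;|Y|>\epsilon]+v\left(\eta(\epsilon)+\bar\eta(\sqrt\epsilon)+q\epsilon\right).
\]
Secondly, we telescope along the $n$-th row of the array and apply this bound to each term. It remains to let $n\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

For the upper bound we must recognize the laws which Proposition \ref{pro:real} produces from a given $T$. We use Strassen's theorem \cite{St}: if $\alpha,\beta$ are compactly supported laws on $\R^2$ and $\int\Phi\,d\alpha\le\int\Phi\,d\beta$ for all convex $\Phi:\R^2\to\R$, then $\beta=\alpha K$ for a Markov kernel $K$ such that $K(z,\cdot)$ has mean $z$. In general this hypothesis cannot be checked on one-dimensional projections, see e.g.\ \cite{Pi}. It can when $\beta$ lives on a circle, thanks to the familiar fact that the convex envelope of data on a circle bends only along non-crossing chords.

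\begin{pro}\label{pro:order}
Let $\mu\in\cP$, and let $m$ and $v\ge0$ be random variables with $\E[m]=0$ and $\E[m^2+v]=1$. Suppose that, for all $a<b$,
\begin{equation}\label{eq:order}
\E\left[\left((m-a)(b-m)-v\right)_+\right]\le\int\left((y-a)(b-y)\right)_+\mu(dy).
\end{equation}
Then there is a random law $\nu$, depending measurably on $(m,v)$, with mean $m$, variance at most $v$, and $\E[\nu]=\mu$.
\end{pro}

\begin{proof}
The map
\[
\Theta(m,v)=\left(\frac{2m}{1+m^2+v},\frac{1-m^2-v}{1+m^2+v}\right)
\]
takes values in the closed unit disc, and $y\mapsto\Theta(y,0)$ identifies $\R$ with the unit circle minus the point $z_\infty=(0,-1)$. To $p(y)=p_0+p_1y+p_2y^2$ associate the affine function
\[
A_p(z)=\tfrac12\left(p_0(1+z_2)+p_1z_1+p_2(1-z_2)\right).
\]
Every affine function arises in this way, and
\begin{equation}\label{eq:affine}
(1+m^2+v)A_p(\Theta(m,v))=p(m)+p_2v,\qquad A_p(z_\infty)=p_2.
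\end{equation}
Define laws $\alpha$ on the disc and $\beta$ on the circle by
\begin{align*}
2\int\Phi\,d\alpha&=\E\left[(1+m^2+v)\Phi(\Theta(m,v))\right],\\
2\int\Phi\,d\beta&=\int(1+y^2)\Phi(\Theta(y,0))\,\mu(dy)+(1-\var(\mu))\Phi(z_\infty).
\end{align*}
By (\ref{eq:affine}), they agree on affine functions. Moreover,
\begin{equation}\label{eq:hinge}
\int A_+\,d\alpha\le\int A_+\,d\beta\quad\text{for every affine }A.
\end{equation}
Indeed, by continuity and the identity $A_+=A+(-A)_+$, we may assume $A=A_p$ with $p_2=-1$. If $p\le0$, both sides vanish. Otherwise $p(y)=(y-a)(b-y)$ with $a<b$, and (\ref{eq:hinge}) is (\ref{eq:order}).

Now let $\Phi:\R^2\to\R$ be convex. Circumscribe a regular $n$-gon about the disc. Let $\Phi_n\ge\Phi$ be the largest convex function on this polygon which agrees with $\Phi$ at the vertices. It is piecewise affine, and the corners of its pieces are vertices of the polygon. Hence the pieces are separated by non-crossing diagonals. The jump of the gradient across a diagonal is removed by subtracting a function $A_+$, with $A$ vanishing on that diagonal, and this creates no other jump inside the polygon. So $\Phi_n$ is an affine function plus a finite sum of functions $A_+$. By (\ref{eq:hinge}),
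\[
\int\Phi\,d\alpha\le\int\Phi_n\,d\alpha\le\int\Phi_n\,d\beta.
\]
For $|z|=1$ we have $\Phi_n(z)=\E[\Phi(V)]$ for some random vertex $V$ with mean $z$, and $\E|V-z|^2=\E|V|^2-1=\tan^2(\pi/n)$. Therefore $\Phi_n\to\Phi$ uniformly on the circle, and $\int\Phi\,d\alpha\le\int\Phi\,d\beta$.

Let $K$ be the kernel given by Strassen's theorem. Almost surely $K(\Theta(m,v),\cdot)$ lives on the circle. Remove its mass at $z_\infty$, transfer the rest to $\R$, and multiply by the density $(1+m^2+v)/(1+y^2)$. The resulting measure $\nu$ satisfies $\E[\nu]=\mu$. By (\ref{eq:affine}),
\[
\int p\,d\nu=p(m)+p_2v-p_2(1+m^2+v)K(\Theta(m,v),\{z_\infty\}).
\]
So $\nu$ has mass $1$, mean $m$ and variance at most $v$.
\end{proof}

We shall verify (\ref{eq:order}) for $(m,v)=(B_T,1-T)$, where $T$ is the hitting time of a barrier, as in Root's embedding \cite{Ro}. Two lemmas prepare its construction. The first is a one-sided form of the pointwise inequality used by Haj\l asz \cite{Hj}.

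\begin{lem}\label{lem:two}
For $a<b$ we have $2\int_a^bw\le(b-a)(w^*(a)+w^*(b))$.
\end{lem}

\begin{proof}
After an affine change of variable, $[a,b]=[0,1]$. For $0<z<1$ one computes $\int_0^1e_{[0,y]}(z)\,dy=3(1-z)^2$. Hence
\[
3=\int_0^1e_{[0,y]}(z)\,dy+e_{[0,1]}(z)+\int_0^1e_{[y,1]}(z)\,dy.
\]
Integrating against $w$ gives $3\int_0^1w\le w^*(0)+\min(w^*(0),w^*(1))+w^*(1)$.
\end{proof}

For $u>0$ put $\omega(u)=\sup_J\inf_Jw^*$, where $J$ runs through the intervals of length $u$. This function decreases. If $\omega(u)>s$, then $|\{w^*>s\}|\ge u$. Thus $\int_0^\infty\omega\le\int w^*\le H(\mu)$. We also put $\rho(a)=1/(1+|a|)$ and note that
\begin{equation}\label{eq:flat}
e^{-1}\le g(z)/g(a)\le e\quad\text{if }|z-a|\le\rho(a).
\end{equation}

\begin{lem}\label{lem:cover}
There are universal constants $C_1,C_2$ with the following property. Let $L\ge3$ and $H=H(\mu)>0$, and suppose that $R\ge10$ satisfies
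\begin{equation}\label{eq:R}
g(R)/R^3=C_1L^3H.
\end{equation}
Put $R_1=R+8/R$, $R_2=R+9/R$ and
\[
D(a)=w^*(a)+|w(a)|+\omega(R_2-|a|),\qquad|a|<R_2.
\]
Then there are finitely many points $x_i$ and numbers $0<\sigma_i\le\rho(x_i)/10$ such that
\begin{equation}\label{eq:sum}
\sum_i\sigma_i^3g(x_i)\le6L^3H,
\end{equation}
and such that each $a\in[-R_1,R_1]$ has an index $i=i(a)$ with
\begin{equation}\label{eq:index}
|a-x_i|\le\sigma_i,\qquad D(a)\le C_2L^{-2}\sigma_i^2g(x_i).
\end{equation}
\end{lem}

\begin{proof}
Let $|a|\le R_1$ and $0<s\le\rho(a)$. Then $[a-s,a+s]\subset(-R_2,R_2)$. Put
\[
m(a,s)=\int_{a-s}^{a+s}(D+Hg).
\]
Since $|w|\le2w^*-w$, the integral of $D+Hg$ over $(-R_2,R_2)$ is at most $6H$. We claim that
\begin{equation}\label{eq:mean}
D(a)\le C\left(s^2g(a)+m(a,s)/s\right).
\end{equation}

By (\ref{eq:flat}) and $w''\ge-\gamma$, the function $w(z)+\frac e2g(a)(z-a)^2$ is convex on $[a-s,a+s]$. The modulus of a convex function on the middle half of an interval is at most $C$ times its mean modulus on the whole interval. So the right-hand side of (\ref{eq:mean}) bounds $|w|$ on $[a-s/2,a+s/2]$. It therefore bounds $\int e_Iw$ whenever $a\in I$ and $|I|\le s/2$. If $a\in I$ and $|I|>s/2$, then $w^*\ge\int e_Iw$ on a part of $[a-s,a+s]$ of length $s/2$, whence $\int e_Iw\le2m(a,s)/s$. Finally, $\omega(R_2-|a|)\le m(a,s)/s$ by monotonicity. This proves (\ref{eq:mean}).

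We have $\rho(a)^3g(a)\ge\rho(R_1)^3g(R_1)\ge cg(R)/R^3$. So, if $C_1$ is large enough, $m(a,s)\le6H\le s^3g(a)$ at $s=\rho(a)/(10L)$. On the other hand $m(a,s)\ge2sHg(a)/e$, which exceeds $s^3g(a)$ when $s^2<2H/e$. By continuity there is $s(a)$ with
\[
\sqrt{2H/e}\le s(a)\le\rho(a)/(10L),\qquad m(a,s(a))=s(a)^3g(a).
\]
Then (\ref{eq:mean}) gives $D(a)\le Cs(a)^2g(a)$.

Vitali's covering lemma provides disjoint intervals $[x_i-s(x_i),x_i+s(x_i)]$ such that each $a\in[-R_1,R_1]$ has an index $i$ with $s(a)\le2s(x_i)$ and $|a-x_i|\le3s(x_i)$. There are finitely many, as their lengths are bounded below. Put $\sigma_i=Ls(x_i)$. Disjointness gives (\ref{eq:sum}), and (\ref{eq:flat}) gives (\ref{eq:index}).
\end{proof}

We need two classical formulas for a line $\alpha+\beta t$ with $\alpha>0$, see \cite{KS}. The time at which $B$ first meets it has density $\alpha t^{-3/2}g((\alpha+\beta t)/\sqrt t)$. Given $B_t=x<\alpha+\beta t$, the probability that the line has been met before time $t$ is $\exp(-2\alpha(\alpha+\beta t-x)/t)$.

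\begin{pro}\label{pro:stop}
For each $\mu\in\cP$ there is a stopping time $T\le1$ with $\E[1-T]\le CH(\mu)$ such that $(m,v)=(B_T,1-T)$ satisfies (\ref{eq:order}).
\end{pro}

\begin{proof}
Write $H=H(\mu)$. If $H=0$, then $\mu=\gamma$ and we take $T=1$. Otherwise let $L\ge3$ be a universal constant, to be fixed in Step 3. If $C_1L^3H>g(10)/10^3$, we take $T=0$, and (\ref{eq:order}) follows from Jensen's inequality. In the remaining case (\ref{eq:R}) has a solution $R\ge10$, and we apply Lemma \ref{lem:cover}.

Put $R_0=R-1/R$. Let $T$ be the first time $t\le1$ at which
\[
|B_t|\ge R_0(3+t)/4\qquad\text{or}\qquad\exists i:\ |B_t-x_i|\le2\sigma_i\text{ and }1-t\le\sigma_i^2,
\]
and let $T=1$ if there is no such time. Note that $|B_T|\le R_0$.

\smallskip
{\em Step 1: the size of $1-T$.} We use $(3+t)^2\ge16t+8(1-t)$ and substitute $u=(1-t)/t$ in the first passage density. This shows that the two lines contribute to $\E[1-T]$ at most
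\[
2\cdot\frac{3R_0}4\,g(R_0)\int_0^\infty ue^{-R_0^2u/4}\,du=\frac{24g(R_0)}{R_0^3}\le CL^3H.
\]
If the path meets the $i$-th rectangle, then $|B_1-x_i|\le3\sigma_i$ with conditional probability at least $1/2$. By (\ref{eq:flat}), that rectangle is met with probability at most $C\sigma_ig(x_i)$, and so contributes at most $C\sigma_i^3g(x_i)$. By (\ref{eq:sum}), $\E[1-T]\le CL^3H$.

\smallskip
{\em Step 2: reductions.} Fix $a<b$. Put $p(y)=(y-a)(b-y)$ and
\[
M_t=\E[p(B_1)\mid\cF_t]=p(B_t)-(1-t).
\]
We must show that
\begin{equation}\label{eq:goal}
\E[(M_T)_+]\le\int p_+\,d\mu.
\end{equation}
If $a\ge R_0$ or $b\le-R_0$, then $M_T\le0$. The same is true if one of $a,b$ lies in $[-R_1,R_1]$ and its index $i$ satisfies $b-a\le\sigma_i$, for then $M_t>0$ can only occur strictly after the path has entered the $i$-th rectangle. If $a<-R_1$ and $b>R_1$, then $M_T\ge R_1^2-R_0^2-1>0$, so that $\E[(M_T)_+]=\int p\,d\gamma\le\int p\,d\mu$.

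We exclude these cases. All our estimates are invariant under the reflection $x\mapsto-x$, so we may assume that
\[
-R_1\le a<R_0,\qquad b-a>\sigma_i,\quad\text{where }i=i(a).
\]

\smallskip
{\em Step 3: the gain near $a$.} Put $r=(\sigma_i/10)^2$ and $t_0=1-r$. Let $\tau$ be the minimum of $1$ and the first time at which $B_t=R(3+t)/4$. Define
\[
A=\left\{a-\sqrt r\le B_{t_0}\le a,\ \tau>t_0\right\},\qquad G_t=\E\left[(B_1-a)_+(b-B_1)\mid\cF_t\right].
\]
Let $\theta$ be the stopping time which equals $t_0$ on $A$ and $\tau$ elsewhere. Then $T\le\theta$, since on $A$ the path is in the $i$-th rectangle at time $t_0$. As $(M_t)_+$ is a submartingale,
\begin{equation}\label{eq:sub}
\E[(M_T)_+]\le\E[(M_\theta)_+].
\end{equation}
On $A$ we have $M_{t_0}\le0$. Since $\E[(\xi-1)_+]>0.08$ and $\sqrt r<(b-a)/10$, we also have there
\[
G_{t_0}\ge(b-a)\sqrt r\,\E[(\xi-1)_+]-r\E[\xi_+^2]\ge(b-a)\sqrt r/40.
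\]

To estimate $\PP[A]$, let $a-\sqrt r\le x\le a$. Then $|x-x_i|\le\rho(x_i)$ and $\sqrt r|x|\le1/100$. Hence the density of $B_{t_0}$ at $x$ is at least $cg(x_i)$. Furthermore,
\[
R(3+t_0)/4-x=R-Rr/4-x\ge1/(2R).
\]
This is clear if $x\le R/2$. Otherwise it follows from $x<R-1/R$ and $\sqrt r\le1/(50R)$. Thus $\PP[\tau\le t_0\mid B_{t_0}=x]\le e^{-3/4}$, and $\PP[A]\ge c\sqrt rg(x_i)$. By (\ref{eq:index}),
\[
\E[G_{t_0};A]\ge c(b-a)\sigma_i^2g(x_i)\ge cL^2(b-a)D(a),
\]
where $c$ does not depend on $L$. We fix $L$ so large that
\begin{equation}\label{eq:gain}
\E[G_{t_0};A]\ge3(b-a)D(a).
\end{equation}

\smallskip
{\em Step 4: the case $b\le R_1$.} We have
\[
(M_\theta)_+\le\E[p_+(B_1)\mid\cF_\theta]-G_{t_0}1_A.
\]
Off $A$ this is Jensen's inequality, and on $A$ it follows from $p_+(y)\ge(y-a)_+(b-y)$. By (\ref{eq:sub}) and (\ref{eq:gain}),
\[
\E[(M_T)_+]\le\int p_+\,d\gamma-3(b-a)D(a).
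\]
As $-R_0<b\le R_1$ and $b-a>\sigma_{i(b)}$, the reflected argument gives the same bound with $D(b)$. On the other hand, (\ref{eq:parts}) and Lemma \ref{lem:two} yield
\[
\int p_+\,d(\gamma-\mu)=2\int_a^bw-(b-a)(w(a)+w(b))\le(b-a)(D(a)+D(b)).
\]
These inequalities imply (\ref{eq:goal}).

\smallskip
{\em Step 5: the case $b>R_1$.} We claim that $G_t\ge0$ for $t\le\tau$. This is clear if $t=1$. If $t<1$, then $R-B_t\ge R(1-t)/4$. So, for $u>0$, the conditional density of $B_1$ at $R+u$ has the form $e^{-Ru/4}k(u)$ with $k$ positive and decreasing. The event $\{B_1\le R\}$ contributes a non-negative amount to $G_t$. Hence
\begin{align*}
G_t&\ge\int_0^\infty(R-a+u)(8/R-u)e^{-Ru/4}k(u)\,du\\
&\ge k(8/R)\int_0^\infty(R-a+u)(8/R-u)e^{-Ru/4}\,du=k(8/R)\frac{16(R-a)}{R^2},
\end{align*}
which proves the claim. Also $G_t\ge M_t$, because $(y-a)_+(b-y)\ge p(y)$. Therefore $(M_\theta)_+\le G_\theta-G_{t_0}1_A$. By (\ref{eq:sub}) and (\ref{eq:gain}),
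\begin{equation}\label{eq:far}
\E[(M_T)_+]\le G_0-3(b-a)D(a).
\end{equation}

For $b'\ge b$ put $F(y)=(y-a)_+(b-y)+(y-b')_+^2$. Then $F\le p_+$, $G_0\le\int F\,d\gamma$, and $F''=(b-a)\delta_a-2\cdot1_{[a,b']}$. By (\ref{eq:parts}) and Lemma \ref{lem:two},
\[
G_0-\int p_+\,d\mu\le\int F\,d(\gamma-\mu)\le(b'-a)(w^*(a)+w^*(b'))+(b-a)|w(a)|.
\]
Let $b'$ run through $[b,b+2(b-a)]$. This interval has length at least $R_2-|a|$, since $b-a$ exceeds both $R_1-|a|$ and $1/R$. So the infimum of $w^*(b')$ is at most $\omega(R_2-|a|)$, and
\[
G_0-\int p_+\,d\mu\le3(b-a)D(a).
\]
Together with (\ref{eq:far}), this gives (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a $1$-MSTA with limit law $\mu$. Each $f\in\cB$ grows at most linearly and $\E[S_n^2]=1$, so $\E[f(S_n)]\to\int f\,d\mu$. Proposition \ref{pro:lower} thus gives $Z(\mu)\le\ell(\mu)$.

Conversely, take $T$ from Proposition \ref{pro:stop}. Since $\E[B_T]=0$ and $\E[B_T^2+1-T]=1$, Proposition \ref{pro:order} supplies a random law $\nu$ with $\E[\nu]=\mu$ to which Proposition \ref{pro:real} applies. Hence $\ell(\mu)\le\E[1-T]\le CH(\mu)$. The last assertion follows from Proposition \ref{pro:HZ}.
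\end{proof}

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:Fourier}}\label{sec:exact}

Both proofs use arrays which, shortly before the end of the row, occasionally make a jump of size $d$ from a point $x$. Let $\X=\R\times(\R\cup\{\infty\})$, the second factor being the one-point compactification, and put $Qf(x,\infty)=-f''(x)/2$.

For $0<r<1$ and finite $d\ne0$, let $\beta_{x,d}$ be the law on $\{x+d,x-r/d\}$ with mean $x$. Its variance is $r$. Put $\beta_{x,\infty}=\delta_x$. To a finite measure $\pi$ on $\X$ which does not charge $\{d=0\}$ we associate the signed measure
\[
\tau_{\pi,r}=\frac1r\int\left(\beta_{x,d}-\mathcal N(x,r)\right)d\pi,
\]
where $\mathcal N(x,r)$ is the normal law with mean $x$ and variance $r$.

\begin{lem}\label{lem:jump}
If the first marginal of $\pi$ has a bounded density with compact support, then for all small $\delta>0$ there is a uniform $1$-MSTA with limit law $\gamma+\delta\tau_{\pi,r}$ and Lindeberg index at most $\delta\pi(\X)$. Furthermore, for $f\in C^3(\R)$ with $f'''$ bounded,
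\begin{equation}\label{eq:jump}
\left|\frac1r\left(\int f\,d\beta_{x,d}-P_rf(x)\right)-Qf(x,d)\right|\le\|f'''\|_\infty\left(\frac r{|d|}+\sqrt r\right).
\end{equation}
\end{lem}

\begin{proof}
For small $\delta$, the first marginal of $\delta\pi/r$ is dominated by the law of $B_{1-r}$. Using independent randomness at time $1-r$, we can therefore select an event, and a mark $d$ on that event, so that $(B_{1-r},d)$ has distribution $\delta\pi/r$ there. On this event put $T=1-r$ and $\nu=\beta_{B_T,d}$. Elsewhere put $T=1$ and $\nu=\delta_{B_1}$. Then $\E[\nu]=\gamma+\delta\tau_{\pi,r}$ and $\E[1-T]=\delta\pi(\X)$, and Proposition \ref{pro:real} applies.

For finite $d$,
\[
\frac1r\left(\int f\,d\beta_{x,d}-f(x)\right)-\frac{f''(x)}2=\frac{d^2Qf(x,d)+rQf(x,-r/d)}{d^2+r}.
\]
Now (\ref{eq:jump}) follows from the Taylor bounds $|Qf(x,u)|\le\|f'''\|_\infty|u|$ and $|P_rf-f-rf''/2|\le\|f'''\|_\infty r^{3/2}$. For $d=\infty$ the second bound suffices.
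\end{proof}

\begin{lem}\label{lem:rep}
For $\mu\in\cP$ there is a measure $\pi$ on $\X$, not charging $\{d=0\}$, such that $\pi(\X)\le Z(\mu)$, $\pi(d=\infty)=1-\var(\mu)$ and
\begin{equation}\label{eq:rep}
\int f\,d(\mu-\gamma)=\int Qf\,d\pi
\end{equation}
whenever $f''$ is continuous with compact support.
\end{lem}

\begin{proof}
For such $f$, the function $Qf$ is continuous on $\X$ and vanishes at infinity. By the definition of $Z(\mu)$, which is finite, $\int f\,d(\mu-\gamma)\le Z(\mu)\sup Qf$. So $Qf\mapsto\int f\,d(\mu-\gamma)$ is a well defined linear functional on a subspace of $C_0(\X)$. By the Hahn--Banach theorem it has an extension to $C_0(\X)$ dominated by $\Phi\mapsto Z(\mu)\sup\Phi$. This extension is positive and has norm at most $Z(\mu)$, so it is given by a measure $\pi$. We discard the mass on $\{d=0\}$, where $Qf$ vanishes.

Finally let $0\le f''\uparrow1$. Then $Qf$ tends boundedly to $-\frac121_{\{d=\infty\}}$, and the left-hand side of (\ref{eq:rep}) tends to $\int w=(\var(\mu)-1)/2$.
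\end{proof}

Fix an even smooth probability density $\psi$ with compact support, and put $f_\epsilon(x)=\int f(x+\epsilon z)\psi(z)\,dz$.

\begin{lem}\label{lem:smooth}
If $f\in\cB$, then $f_\epsilon\in\cB$, $\|f_\epsilon'''\|_\infty\le C/\epsilon$ and $\|f_\epsilon'-f'\|_\infty\le C\epsilon$.
\end{lem}

\begin{proof}
The first assertion is clear. Let $\chi$ be smooth with compact support and $\int\chi=0$. For some $c_\chi>0$, both $g\pm c_\chi\chi''$ are densities of laws in $\cP$. As $Z\le\ell\le1$ on $\cP$, we get $|\int f''\chi|\le1/c_\chi$ for all $f\in\cB$. The class $\cB$ is invariant under $f\mapsto\epsilon^{-2}f(x+\epsilon\,\cdot)$, so
\[
\left|\int f''(x+\epsilon z)\chi(z)\,dz\right|\le1/c_\chi.
\]
The choice $\chi=\psi'$ bounds $\epsilon f_\epsilon'''$, and the choice $\chi(z)=z\psi(z)$ bounds $\partial f_\epsilon'/\partial\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
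Put $\mu_\delta=(1-\delta)\gamma+\delta\mu$. Theorem \ref{thm:main} gives $\ell(\mu_\delta)\ge Z(\mu_\delta)=\delta Z(\mu)$.

For the reverse inequality fix $\epsilon>0$ and take $\pi$ from Lemma \ref{lem:rep}. Let $\pi_1$ be its restriction to the set where $|x|\le A$ and either $1/A\le|d|\le A$ or $d=\infty$. Choose $A$ so large that the omitted mass is at most $\epsilon$. Let $\pi_2$ be the image of $\pi_1\otimes\psi(z)dz$ under $(x,d,z)\mapsto(x+\epsilon z,d)$. Choose $0<r<1$ with $Ar+\sqrt r\le\epsilon^2$, and put $\tau=\tau_{\pi_2,r}$.

Let $f\in\cB$. Then $\int f\,d\tau=\int f_\epsilon\,d\tau_{\pi_1,r}$. Using Lemma \ref{lem:smooth}, then (\ref{eq:rep}) with $Qf_\epsilon\le1$, and then (\ref{eq:jump}), we find
\begin{align}
\int f\,d(\mu-\gamma)&\le\int f_\epsilon\,d(\mu-\gamma)+C\epsilon\nonumber\\
&\le\int Qf_\epsilon\,d\pi_1+C\epsilon\le\int f\,d\tau+C\epsilon.\label{eq:rest}
\end{align}
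Write $\mu_\delta=(\mu'+\mu'')/2$, where
\[
\mu'=\gamma+2\delta\tau,\qquad\mu''=\gamma+2\delta(\mu-\gamma-\tau).
\]
For small $\delta$, Lemma \ref{lem:jump} gives $\mu'\in\cP$ and $\ell(\mu')\le2\delta Z(\mu)$.

The measure $\int\beta_{x,d}\,d\pi_2$ has a bounded density with compact support. So $\tau$ is bounded above by a multiple of $\gamma$, and $\mu''$ is a centred probability measure for small $\delta$. Moreover,
\[
\int y^2\,(\mu-\gamma-\tau)(dy)=-\pi(d=\infty)+\pi_1(d=\infty)\le0,
\]
so $\mu''\in\cP$. By (\ref{eq:rest}), $Z(\mu'')\le C\delta\epsilon$, and Theorem \ref{thm:main} gives $\ell(\mu'')\le C\delta\epsilon$. Since $\ell$ is convex, $\ell(\mu_\delta)\le\delta(Z(\mu)+C\epsilon)$ for all small $\delta$. As $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Fourier}]
Let $t\ne0$. The variables $\langle\Xi_{n,k},t/|t|\rangle$ form a $1$-MSTA with index at most $\Lin(\{\Xi_{n,k}\})$. For $f(x)=\cos(|t|x+\vartheta)$ and $u=|t|d$,
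\[
Qf(x,d)=|t|^2\operatorname{Re}\left(e^{i(|t|x+\vartheta)}\,\frac{e^{iu}-1-iu+u^2/2}{u^2}\right).
\]
Hence $q(f)=\varkappa|t|^2$. Applying Proposition \ref{pro:lower} for every $\vartheta$ gives (\ref{eq:Fourier}).

For the other assertions we may take $N=1$. Indeed, a uniform $1$-MSTA placed on a line through the origin becomes a uniform $N$-MSTA when independent $\mathcal N(0,1/n)$ entries are added in the orthogonal directions, and this does not change its index.

Let $f(x)=\cos(tx)$ and $\epsilon>0$. Choose an interval $J$ and a finite $d\ne0$ with $Qf(x,d)>\varkappa t^2-\epsilon$ for $x\in J$, and let $\pi$ be the uniform law on $J\times\{d\}$. By (\ref{eq:jump}), $\int f\,d\tau_{\pi,r}>\varkappa t^2-2\epsilon$ for small $r$. Lemma \ref{lem:jump} then gives, for some $\delta>0$, a uniform array with index at most $\delta$ for which the left-hand side of (\ref{eq:Fourier}) is at least $\delta(\varkappa t^2-2\epsilon)$. So the factor cannot be lowered.

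Finally let $0<h<2$ and $T=1-h^2/4$. Let $\nu$ be the law with mean $B_T$ on the two points of $h\mathbb Z$ which enclose $B_T$. Its variance is at most $h^2/4$. Proposition \ref{pro:real} gives a uniform array with index at most $h^2/4$ whose limit law lives on $h\mathbb Z$. The Fourier transform of this law equals $1$ on $2\pi h^{-1}\mathbb Z$, while $\phi_\xi$ vanishes at infinity. Hence $\lambda(S_n\to\xi)\ge1$.
\end{proof}

\end{document}
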